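# Threshold Regression under Arbitrary Collinearity: Marginal Jump Screening for Pairwise Regular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse additive regressions whose terms are steps, or linear terms truncated to a tail, with unknown thresholds on unknown predictors. Only the bivariate margins of the design are restricted, by smoothness conditions that allow correlations arbitrarily close to one. For steps, the conditions hold under Gaussian copulas and under Student copulas with more than one degree of freedom, with thresholds anywhere. For both kinds of term, they hold for centered Gaussian designs, and for all centered pairwise log-concave designs if the thresholds avoid the extreme quantiles. We prove that a single predictor always explains an inverse-polynomial share, in the number $s$ of thresholds, of the variance of the regression function. This is false for linear models. With sub-Gaussian errors and bounded jumps, an iterated marginal screening procedure then attains squared prediction error of order $(s\log np)^C/n$, using $O(s\log n)$ scans of the data. No eigenvalue, marginal signal or threshold separation condition is needed. Under additional separation and jump size conditions, the thresholds are located at the same rate and the predictors are selected exactly. The exponent $C$ is a large absolute constant, and untruncated linear terms are not covered.

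**Keywords:** Collinearity; Copula; High dimension; Log-concave design; Sure screening; Thresholds

## 1. Introduction

Collinearity is a basic obstacle in high-dimensional regression. Best subset selection predicts at the rate $s\log p/n$ for every design, but guarantees at this rate for the Lasso rely on conditions of restricted eigenvalue type. Zhang, Wainwright, and Jordan (2014) gave complexity-theoretic evidence that the gap is real for estimators with sparse output. Recent algorithms for ill-conditioned designs use other structure instead, such as a small number of outlying eigenvalues (Kelner et al. 2023) or a random support (Chandrasekaran, Meka, and Stavropoulos 2025).

Threshold models let the regression function jump when a predictor crosses an unknown level. Their classical theory is due to Chan (1993) and Hansen (2000), among others. Lee, Seo, and Shin (2016) treated many regressors and one specified threshold variable under a restricted eigenvalue condition. Teng and Zhang (2024) introduced the two-way truncated linear regression (TWT-LR) model, in which every predictor may have its own thresholds, possibly far in the tails. Their theory is for fixed $p$. For large $p$ they first screen the predictors marginally, and they leave open both variable selection theory and efficient computation.

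For additive step functions in high dimensions, fast rates have been obtained under restricted eigenvalue conditions on the binned design (Oymak, Mahdavi, and Chen 2017; Alaya et al. 2019). Without such conditions, the general guarantee for total variation penalties is of order $n^{-1/2}$ (Petersen, Witten, and Simon 2016). Guo and Zhang (2022) verified eigenvalue conditions for additive models from pairwise Gaussian copulas. Their constant is the smallest eigenvalue of the latent correlation matrix, so it vanishes under collinearity.

Marginal screening (Fan and Lv 2008; Fan, Feng, and Song 2011; Klusowski and Tian 2020) is much cheaper. The version used by Teng and Zhang ranks predictors by the explained variability $\operatorname{var}\{E(Y\mid X_j)\}$ (Chen et al. 2017). Its theory assumes that the marginal signals do not vanish, and in a linear model collinearity can make all of them negligible. Xu, Chen, and Lafferty (2016) showed that a shape constraint, convexity, can make an additive screening step faithful.

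This article shows that discontinuity removes the need for both eigenvalue and marginal signal conditions. We consider sums of steps and sums of tail-truncated linear terms, under the pairwise conditions of Section 3.2. There are four contributions.

(a) The marginal signals cannot all cancel. For every function with $s$ thresholds, one predictor explains an inverse-polynomial share in $s$ of its variance, however the thresholds crowd together (Theorem 1).

(b) With sub-Gaussian errors and bounded jumps, iterated screening for jumps attains the parametric rate, up to a polynomial in $s\log np$, in time linear in $p$ (Theorem 2).

(c) Separated thresholds with sufficiently large jumps are located at the rate $1/n$, up to the same factor. Their predictors are selected exactly if they are also slightly separated from the other predictors (Theorem 3).

(d) The conditions involve no joint model for the predictors. We verify them, uniformly in the correlations, for Gaussian designs, for steps under heavy-tailed Student designs, and for centered log-concave designs with trimmed thresholds (Proposition 1).

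Several ingredients are borrowed. Differences of one-sided local means are a classical jump detector (Müller 1992). Delgado and Hidalgo (2000) and Yu and Phillips (2018) used the fact that a jump can be located without modeling the smooth remainder. Screening residuals iteratively goes back to Fan and Lv (2008). Merging nearby components across scales appears in work on mixtures (Heinrich and Kahn 2018) and on shallow networks (Chen et al. 2023). The main new steps are Lemma 3, which handles an arbitrary cluster of thresholds at only polynomial cost, and a window rule that forces each selected threshold toward a true one.

Section 2 specifies the models. Section 3 gives the estimator and its theory. Section 4 treats computation and examples, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Model Specification

Let $X=(X_1,\dots,X_p)$. Each $X_j$ has an unknown continuous distribution function $F_j$ whose support is an interval. Write $\|\cdot\|$ for the $L_2$ norm under the law of $X$.

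A *cut* on predictor $j$ is a pair $a=(V_a,u_a)$, where $V_a$ is $F_j(X_j)$ or $1-F_j(X_j)$ and $0<u_a<1$. Put
$$
I_a=1(V_a\le u_a),\qquad \xi_a=V_a-u_a,\qquad \pi_a=u_a\wedge(1-u_a).
$$
Thus $I_a$ is $1(X_j\le c_a)$ or $1(X_j\ge c_a)$ for a threshold $c_a$. The shifted cut $a+x$ is $(V_a,u_a+x)$, and the reverse of $a$ is $(1-V_a,1-u_a)$. We also use a null cut $o$ with $I_o=0$. Cuts are compared by
$$
d(a,b)=P(I_a\ne I_b),\qquad \rho(a,b)=d(a,b)\wedge\{1-d(a,b)\}.
$$
Both satisfy the triangle inequality, and $\rho(a,o)=\pi_a$. If $V_a=V_b$, then $d(a,b)=|u_a-u_b|$. Cuts on different predictors can be close when those predictors are nearly duplicates.

The $X_i$ are independent copies of $X$, and
$$
Y_i=f(X_i)+e_i+\varepsilon_i,\qquad f=\beta_0+\sum_{a\in S}\beta_a\phi_a,\qquad |S|\le s. \tag{2.1}
$$
Given the predictors, the $\varepsilon_i$ are independent, centered and $\sigma$-sub-Gaussian. The $e_i$ are arbitrary misspecification errors. We consider two models:

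- The **step model** has $\phi_a=I_a$.
- The **truncated model** has $\phi_a=(X_j/c_a)I_a$ with $u_a\le 1/4$.

In both, $|\beta_a|$ is the size of the jump, and a predictor may carry any number of cuts. The truncated model contains sums of the terms (2.5), (2.6) and (2.8) of Teng and Zhang (2024), provided that each truncation retains at most a quarter of the population. Write $\kappa_a=\phi_a-I_a$ for the continuous part, with $\phi_o=\kappa_o=0$.

We fix a trimming level $\pi_0\ge0$ and require $\pi_a\ge4\pi_0$ for $a\in S$. When $\pi_0=0$, thresholds may lie arbitrarily far in the tails. A cut is *eligible* if $\pi_a\ge 2\pi_0$ and, in the truncated model, $u_a\le1/3$.

## 3. Estimation and Theory

### 3.1. Estimation

A *sample cut* has its threshold at an observed value, so that $I_a=1$ for the first $i$ observations in the ordering by $V_a$. Put $\hat u_a=i/n$. The cut is a *candidate* if $\hat u_a\wedge(1-\hat u_a)\ge3\pi_0$ and, in the truncated model, $\hat u_a\le0.3$. Let $\hat d$ and $\hat\rho$ be the empirical versions of $d$ and $\rho$. For residuals $R_{(1)},\dots,R_{(n)}$ listed in the same ordering, define
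$$
\hat D_{a,k}=\frac1{\sqrt{nk}}\Big(\sum_{l=i-k+1}^{i}R_{(l)}-\sum_{l=i+1}^{i+k}R_{(l)}\Big).
$$

**Algorithm 1 (Iterated jump screening).** The inputs are $s$, $\pi_0$ and $\tau\in(0,1)$. Put
$$
\ell=\log(np),\qquad M=s\lceil\log_2n\rceil,\qquad k_0=\lceil \ell/\tau^4\rceil .
$$
Start from $T=\emptyset$ and repeat the following $M$ times.

1. Regress $Y$ on $1$ and $\{\phi_a:a\in T\}$ by least squares, and form the residuals.
2. Maximize $|\hat D_{a,k}|$ over candidates $a$ and $k\in\{k_0,2k_0,4k_0,\dots\}$ that satisfy
$$
k/n\le\tau\,\hat\rho(a,T\cup\{o\}). \tag{3.1}
$$
Stop if there is no such pair.
3. Add the maximizing cut to $T$.

Return the final set $\hat T$ and its least squares fit $\hat f$.

Rule (3.1) keeps each window narrow relative to its distance from the cuts already selected. Until the fit reaches the noise level, the largest statistic must then come from a nearby true cut.

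### 3.2. Theory

Let $L\ge20$, and suppose that $\pi_0=0$ or $1/L\le\pi_0\le1/16$. Write $[x]_h$ for $x$ clipped to $[-h,h]$.

**Assumption 1.** Let $a=(U,u)$ and $b=(V,v)$ be cuts with $\pi_a,\pi_b\ge\pi_0$, and write $d=d(a,b)$ and $\rho=\rho(a,b)$. Unless $V=U$ or $V=1-U$ almost surely, the function $\Pi(u,v)=P(V\le v\mid U=u)$ is locally Lipschitz and the following hold, with derivatives taken almost everywhere.

(a) $|\partial_u\Pi|+\partial_v\Pi\le L/(\rho\wedge\pi_a)$.

(b) $|\partial_u\Pi+\partial_v\Pi|\le L\{\pi_a(d\wedge\pi_a)\}^{-1/2}$ if $d\le1/2$.

(c) $E([\xi_a]_h-[\xi_b]_h)^2\le Lhd^2$ for $0<h\le\pi_a/L$.

This assumption concerns bivariate copulas only. Part (a) resembles the second-derivative condition of Segers (2012), but its bound may diverge as two cuts approach each other, which permits near-duplicate predictors. Part (b) requires a milder divergence when both cuts move together. Part (c) says that close cuts rank nearby observations similarly.

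The left side of (c) is at most $4h^2(4h+d)$, so (c) is automatic when $h\le d$. It also holds when $V=U$ or $V=1-U$.

**Assumption 2 (truncated model only).** Let $b$ be eligible, and let $b'$ be eligible or null.

(a) $\|\kappa_b-\kappa_{b'}\|^2\le L\,d(b,b')^2/u_b$.

(b) For each $j$, the function $u\mapsto E\{\kappa_b\mid F_j(X_j)=u\}$ is locally Lipschitz where $u\wedge(1-u)\ge\pi_0$, with derivative at most $L/\{u\wedge(1-u)\}$ in absolute value.

(c) For each $j$, $E\exp(\sup_b|\kappa_b|/L)\le2$, where the supremum is over eligible cuts on $X_j$.

Section 4.2 verifies these assumptions. In the theorems, $C$ is a sufficiently large absolute constant.

**Theorem 1 (Marginal faithfulness).** Under Assumptions 1 and 2, every $f$ in (2.1) satisfies
$$
\max_j\operatorname{var}\{E(f\mid X_j)\}\ \ge\ (Ls)^{-C}\operatorname{var}(f).
$$
The maximum may be restricted to the predictors that carry a cut of $S$.

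The coefficients are unrestricted, and the $s$ cuts may form a chain of nearly identical events whose effects almost cancel.

**Theorem 2 (Prediction).** Suppose that Assumptions 1 and 2 hold and $|\beta_a|\le B$ for $a\in S$. Let $\tau\le(Ls\ell)^{-C}$ and $n\ge k_0/\tau$. With probability at least $1-1/(np)$,
$$
\|\hat f-f\|^2\le R_n:=C\tau^{-6}\Big\{\frac{(\sigma^2+B^2)\ell}{n}+\frac1n\sum_{i=1}^ne_i^2\Big\}.
$$
In particular, if $e_i=0$ and $\tau=(Ls\ell)^{-C}$, the error is at most $(\sigma^2+B^2)(Ls\log np)^{C'}/n$ for an absolute constant $C'$.

The order $1/n$ is unavoidable even when all cuts are known. The algorithm uses upper bounds for $s$ and $L$, but it does not use $\sigma$, $B$ or the design distribution.

**Theorem 3 (Thresholds and selection).** On the event of Theorem 2, the following hold.

(a) For $a\in S$, let $\Delta_a$ be its $\rho$-distance from $o$ and the other true cuts. Then
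$$
\beta_a^2\min\{\Delta_a,\rho(a,\hat T)\}\le R_n/\tau .
$$

(b) Suppose that every $a\in S$ has $|\beta_a|\ge\beta_{\min}>0$ and $\Delta_a\ge\Delta$, and is at $\rho$-distance at least $\Delta$ from all cuts on other predictors. Suppose also that $S\neq\emptyset$ and $\beta_{\min}^2\Delta\ge R_n/\tau$. Process the fit as follows.

- Link members of $\hat T\cup\{o\}$ when $\hat\rho<\Delta/(8M)$, and discard the connected group containing $o$.
- In each remaining group, reverse cuts if necessary so that $\hat d<1/2$.
- Retain a group if its fitted coefficients sum to more than $\beta_{\min}/2$ in absolute value.

The retained groups correspond one-to-one to the true cuts, and each lies on the correct predictor.

**Remark.** For Gaussian predictors with correlation $\eta$ and a bounded standardized threshold $c_a$, every cut $b$ on the other predictor has $\rho(a,b)\ge c\sqrt{1-\eta^2}$. For a correctly specified model with fixed $s$, fixed jumps and fixed distinct thresholds, part (b) therefore allows $1-|\eta|$ to be as small as $n^{-2}$ times a power of $\log np$. In a linear model with Gaussian errors and a fixed coefficient, two predictors cannot be distinguished once $1-\eta=o(1/n)$.

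## 4. Computation and Examples

### 4.1. Computational Cost

Each predictor is sorted once. In each iteration, cumulative sums give all the statistics in $O(np\log n)$ operations, and all distances to the newly selected cut in $O(np)$ operations. Updating the least squares fit costs $O(nM)$. The total is $O\{ns(p+s)\log^2n\}$ arithmetic operations. The exponent $C$ does not enter this count.

### 4.2. Designs Satisfying the Assumptions

Following Borell (1975), consider bivariate densities $\Phi^{-(\nu+2)}$ with $\Phi:\mathbb R^2\to(0,\infty]$ convex, and call them *$\nu$-convex*. They include all log-concave densities, the Student $t_\nu$ densities, and the Pareto density $\nu(\nu+1)(1+x+y)^{-\nu-2}$ on the positive quadrant.

**Proposition 1.** Fix $\nu>1$. Perfectly monotone pairs are allowed throughout.

(a) If every pair of predictors has the copula of a $\nu$-convex density, then Assumption 1 holds for any $0<\pi_0\le1/16$ with $L=C_\nu/\pi_0$.

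(b) If every pair has a Gaussian or $t_\nu$ copula, then Assumption 1 holds with $\pi_0=0$ and $L=C_\nu$.

(c) If the predictors have mean zero and every pair is log-concave, then both assumptions hold for any $0<\pi_0\le1/16$ with $L=C/\pi_0$. If the pairs are Gaussian, both hold with $\pi_0=0$ and $L=C$.

None of these constants depends on $p$ or on the correlations. The covariance matrix may be singular, even on the active predictors.

### 4.3. Two Limits of Theorem 1

Untruncated linear terms cannot be included. For standard normal predictors with correlation $\eta$ and $f=X_1-X_2$, each predictor explains the fraction $(1-\eta)/2$ of the variance. This tends to zero as $\eta\to1$.

A bounded copula density cannot replace Assumption 1. Let $Z_1$ be a fair bit, and let $Z_2$ be obtained by flipping it with probability $\gamma$. Put $X_j=(Z_j+W_j)/2$ with independent uniform $W_j$. The copula density is at most $2$, and $f=Z_1-Z_2$ has two steps. Each predictor explains only the fraction $\gamma$ of its variance.

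## 5. Conclusion

For steps and tail-truncated linear terms, pairwise smoothness of the design can replace both eigenvalue and marginal signal conditions. Marginal screening, iterated under a suitable window rule, then attains the parametric rate up to a polynomial in $s\log np$.

The exponent produced by the proof is large, so the prescribed $\tau$ is a theoretical choice, and we make no claim about performance at moderate sample sizes. The best exponent remains open. We also do not know whether trimming can be removed for all log-concave designs.

## Appendix A: Proofs of the Theorems

We work with at most $m$ eligible cuts at a time and fix $Q\ge Lm$. Write $x\preceq y$ if $x\le Q^Cy$ for an absolute constant $C$. A parameter is *small* if it is at most $Q^{-C}$ for a sufficiently large absolute $C$. The exponents hidden in $\preceq$ do not depend on a small parameter until it has been fixed.

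If $\pi_0>0$, then $\pi_0\ge1/L$, so small shifts of eligible cuts stay in the range of the assumptions. Assumption 2(a) gives
$$
\|\phi_b-\phi_{b'}\|^2\preceq d(b,b').
$$
For $h\le\pi_a$, define
$$
\psi_{a,h}=1(-h<\xi_a\le0)-1(0<\xi_a\le h),\qquad D_{a,h}(r)=h^{-1/2}E(\psi_{a,h}r).
$$

### A.1. Clusters

Let $r=\beta_0+\sum_{a\in W}\beta_a\phi_a$, where $W$ consists of at most $m$ eligible cuts. Cuts at distance zero are combined.

For $0<g\le g_0:=1/(4m)$, link members of $W\cup\{o\}$ when $\rho<g$. A *$g$-cluster* is a connected component that does not contain $o$. Its members have $\pi_a\ge g$, and its $\rho$-diameter is less than $1/4$.

We may assume that $d=\rho$ within a cluster. In the step model this is arranged by reversing cuts, which changes only the signs of coefficients and the intercept. In the truncated model it is automatic, because $1-d\ge1/3$. The sum $\beta(K)=\sum_{a\in K}\beta_a$ is then defined up to sign.

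For $T\subset W$, let $\mathcal V_T$ be the span of $1$ and $\{\phi_a:a\in T\}$, and put
$$
\Lambda_T=\max\{|\beta(K)|\sqrt g:\ g\le g_0,\ K\text{ is a }g\text{-cluster},\ K\cap T=\emptyset\},\qquad\Lambda=\Lambda_\emptyset .
$$
An empty maximum is zero. Otherwise the maximum is attained, because the clusters are constant on finitely many intervals of the form $(g',g'']$.

**Lemma 1.** For each $g\le g_0$ there are representatives $a_K\in K$ such that
$$
r=\text{constant}+\sum_{g\text{-clusters }K}\beta(K)\phi_{a_K}+\sum_l\theta_l(\phi_{b_l}-\phi_{b_l'}), \tag{A.1}
$$
with at most $m$ nonconstant terms. Each pair $b_l,b_l'$ lies in one component at level $g$. For some $t_l<g$, we have $d(b_l,b_l')\le mt_l$, and $\pm\theta_l$ is the coefficient sum of a $t_l$-cluster in that component. In particular,
$$
|\theta_l|\,d(b_l,b_l')^{1/2}\preceq\Lambda .
$$
Moreover, $\operatorname{dist}(r,\mathcal V_T)\preceq\Lambda_T$.

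*Proof.* Start from singletons and raise the level. When components unite at level $t$, keep one of their representatives, say $b'$, preferring $o$ and then a member of $T$. For each other uniting cluster $K$, with representative $b$, write
$$
\beta(K)\phi_b=\beta(K)(\phi_b-\phi_{b'})+\beta(K)\phi_{b'},
$$
oriented so that $d(b,b')=\rho(b,b')\le mt$. Each representative is removed at most once, which proves (A.1).

For the last claim take $g=g_0$. Terms arising from clusters that meet $T$ belong to $\mathcal V_T$. Every other term has norm $\preceq\Lambda_T$. ∎

Within one cluster, (A.1) is an identity between coefficients. It therefore holds, without a constant, when the $\phi_a$ are replaced by any other family of functions.

### A.2. Distant Cuts Have Little Effect

**Lemma 2.** Let $a$ be a shift by at most $h$ of an eligible cut, with $\pi_a\ge g$, $h\le\tau g$ and $\tau$ small. Let $b,b'$ be eligible or null, with $\delta=d(b,b')\le1/2$. If $\rho(a,b)\ge g$ and $\rho(a,b')\ge g$, then
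$$
|D_{a,h}(I_b)|\preceq\tau^{3/4}\sqrt g,\qquad |D_{a,h}(I_b-I_{b'})|\preceq\tau^{3/4}\sqrt\delta .
$$
The same bounds hold for $\kappa_b$ and $\kappa_b-\kappa_{b'}$, with no condition on $\rho$.

*Proof.* Write $\psi=\psi_{a,h}$. For a nonnull $b$ with $\rho(a,b)\ge g$, integrating Assumption 1(a) gives
$$
|E\psi I_b|\preceq h^2/g,\qquad P(|\xi_a|\le h,\ |\xi_b|\le w)\preceq hw/g\quad(w\le2Lh). \tag{A.2}
$$
For perfectly monotone pairs both quantities vanish. This proves the first bound. It also proves the second when $\delta\ge h\sqrt{h/g}$.

For $0<\delta<h\sqrt{h/g}$, it suffices to show that
$$
P(|\xi_a|\le h,\ I_b\ne I_{b'})\preceq\delta\sqrt{h/g}. \tag{A.3}
$$
Put $w=\delta\sqrt{g/h}$, so that $\delta\le w<h$, and take $b$ nonnull.

Suppose that $\pi_b\ge Lw$. Then $b'$ is also nonnull. On the event $\{I_b\ne I_{b'},|\xi_b|>w\}$, the variables $[\xi_b]_w$ and $[\xi_{b'}]_w$ differ by at least $w$. By Assumption 1(c), this event has probability at most $L\delta^2/w$. By (A.2), the rest of the event in (A.3) has probability $\preceq hw/g$. Both terms are $\preceq\delta\sqrt{h/g}$.

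Suppose that $\pi_b<Lw$. Then $I_b\neq I_{b'}$ implies $|\xi_b|\le2Lw$ or $|\xi_{b'}|\le2Lw$, with a null cut omitted. Again (A.2) gives (A.3).

For the continuous parts, Assumption 2(b) gives $|E\psi\kappa_b|\preceq h^2/g$. We also have
$$
P(|\xi_a|\le h,\ I_b=1)\preceq hu_b/\pi_a .
$$
This is trivial if $u_b\ge\pi_a/L$. Otherwise $\pi_0=0$, and Assumption 1(a) bounds the copula density on the event by $2L/\pi_a$.

Take $u_b\ge u_{b'}$, with $u_o=0$. The difference $\kappa_b-\kappa_{b'}$ vanishes unless $I_b=1$ or $I_{b'}=1$. The Cauchy–Schwarz inequality and Assumption 2(a) therefore give
$$
|E\psi(\kappa_b-\kappa_{b'})|\preceq\delta\sqrt{h/g}.
$$
The same two ranges of $\delta$ complete the proof. ∎

### A.3. A Cluster Cannot Hide Itself

For a cluster $K$, let $r_K=\sum_{a\in K}\beta_aI_a$.

**Lemma 3.** Let $K$ be a $g$-cluster and let $\tau$ be small. There are $a\in K$, $h\le\tau g$ and $|x|\le h$ such that
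$$
|D_{a+x,h}(r_K)|\succeq|\beta(K)|\sqrt{\tau g}.
$$
The width $h$ may be taken from any prescribed grid $\{2^lh_0:l\in\mathbb Z\}$.

*Proof.* Let $N$ be the maximum of $|\beta(K')|\sqrt t$ over $t\le\tau g$ and $t$-clusters $K'\subset K$. Then $N\ge|\beta(K)|\sqrt{\tau g}/m$, and we may assume $N>0$. Let $(K^*,t)$ attain the maximum.

Choose a grid value $h\in(\gamma t/2,\gamma t]$, with $\gamma$ small. Define
$$
H_a=(1-|\xi_a|/h)_+,\qquad G=\sum_{a\in K}\beta_aH_a .
$$
We have $EH_a=h$ and $\|H_a\|^2\le h$. By Assumption 1(c),
$$
\|H_b-H_{b'}\|\preceq d(b,b')/\sqrt h. \tag{A.4}
$$
Whenever (A.1) is applied inside $K$ at a level at most $t$, its coefficients satisfy $|\theta_l|\le N/\sqrt{t_l}$.

*Step 1: $\|G\|\succeq N$.* Let $A=\bigcup_{a\in K^*}\{|\xi_a|\le h\}$, so that $P(A)\le2mh$. The members of $K^*$ contribute exactly $h\beta(K^*)$ to $E(1_AG)$. This has absolute value $Nh/\sqrt t$.

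For $b,b'\in K\setminus K^*$ with $d(b,b')=\delta$, use (A.2) with $t$ in place of $g$, together with (A.4) and the Cauchy–Schwarz inequality. This gives $E(1_AH_b)\preceq h^2/t$ and
$$
|E1_A(H_b-H_{b'})|\preceq\min\{h^2/t,\ \delta\sqrt{h/t}\}\le\gamma^{1/4}\sqrt\delta\,h/\sqrt t .
$$
By (A.1) at level $t$, the total contribution of $K\setminus K^*$ is $\preceq\gamma^{1/4}Nh/\sqrt t$.

Fix $\gamma=Q^{-C}$ so that this contribution is at most $Nh/(2\sqrt t)$. Then
$$
\|G\|\ge|E1_AG|/\sqrt{2mh}\succeq N .
$$

*Step 2: some $a\in K$ has $|EH_aG|\succeq N\sqrt h$.* Apply (A.1) at level $\gamma'h$, with $\gamma'$ small, and drop the differences. This leaves a function $G'=\sum_a\alpha_aH_a$ with $|\alpha_a|\le N/\sqrt{\gamma'h}$. By (A.4),
$$
\|G-G'\|\preceq N\sqrt{\gamma'} .
$$
Fix $\gamma'=Q^{-C}$ so that this is at most $\|G\|/2$. Then $\sum_a\alpha_aEH_aG\ge\|G\|^2/2$, which proves the claim. Neither $\gamma$ nor $\gamma'$ depends on $\tau$.

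*Step 3: $EH_aG$ is nearly an average of jump statistics.* Let $J_a=1(0<\xi_a\le h)$. Then $H_a$ is the average of $J_{a+x}$ over $x\in[-h,0]$. For $a=(U,u)$ and $b=(V,v)$ in $K$, and $x,y\in[-h,0]$,
$$
\begin{aligned}
EJ_{a+x}J_{b+y}&=\int_0^h\{\Pi(u+x+z,\,v+y+h)-\Pi(u+x+z,\,v+y)\}\,dz,\\
E\psi_{a+x-y,h}I_b&=\int_0^h\{\Pi(u+x-y+z-h,\,v)-\Pi(u+x-y+z,\,v)\}\,dz .
\end{aligned}
$$
Corresponding arguments of $\Pi$ differ by diagonal shifts of size at most $h$.

Along each such segment, $d\le1/2$ and the tail masses are at least $g/2$. Also, $d$ is at least the absolute difference of the two arguments, which has the form $|z-z_0|$ with $z_0$ independent of $z$. Assumption 1(b) therefore bounds the difference of the two integrals by a sum of two terms, each
$$
\preceq h\int_0^h\{g(|z-z_0|\wedge g)\}^{-1/2}dz\preceq h\sqrt{h/g}\le h\sqrt\tau .
$$
For perfectly monotone pairs the difference is zero.

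Let $\Psi_a$ be the average of $\psi_{a+x-y,h}$ over $x,y\in[-h,0]$, and put $Z_b=E\Psi_aI_b-EH_aH_b$. We have shown that $|Z_b|\preceq h\sqrt\tau$. From $|\Psi_a|\le1$ and (A.4), we also have $|Z_b-Z_{b'}|\preceq\delta$. The geometric mean of the two bounds gives
$$
|Z_b-Z_{b'}|\preceq\tau^{1/4}\sqrt{h\delta}.
$$
Now (A.1) at level $t$ yields
$$
|E\Psi_ar_K-EH_aG|=\Big|\sum_{b\in K}\beta_bZ_b\Big|\preceq\tau^{1/4}N\sqrt h .
$$
For small $\tau$, Step 2 gives $|E\Psi_ar_K|\succeq N\sqrt h$. One of the averaged shifts satisfies the same bound. ∎

**Lemma 4.** Let $\tau$ be small.

(a) If $a$ is eligible, $\rho(a,W\cup\{o\})\ge g$ and $h\le\tau g$, then $|D_{a,h}(r)|\preceq\tau^{3/4}\Lambda$.

(b) The cut and width of Lemma 3 satisfy $|D_{a+x,h}(r-r_K)|\preceq\tau^{3/4}\Lambda$.

*Proof.* For (a), apply Lemma 2 to each term of (A.1) at level $g_0$.

For (b), use (A.1) at level $g$. Up to a constant, $r-r_K$ consists of the terms outside $K$ and the continuous parts of the terms inside $K$. The cut $a+x$ is at distance at least $g/2$ from $(W\setminus K)\cup\{o\}$. Lemma 2 therefore applies to every term. ∎

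**Proof of Theorem 1.** Suppose $\Lambda>0$, and take a cluster attaining it. Lemmas 3 and 4(b) give a cut $a$, on a predictor $X_j$ of that cluster, and a width $h$ with
$$
|D_{a,h}(r)|\ge(Q^{-C}\tau^{1/2}-Q^C\tau^{3/4})\Lambda .
$$
Fix $\tau$ to be a sufficiently large negative power of $Q$. By the Cauchy–Schwarz inequality, $|D_{a,h}(r)|\le\sqrt2\operatorname{sd}\{E(r\mid X_j)\}$. Combining this with Lemma 1 gives
$$
\operatorname{sd}(r)\preceq\Lambda\preceq\operatorname{sd}\{E(r\mid X_j)\}\le\|r\|. \tag{A.5}
$$
This is trivial if $\Lambda=0$. Take $r=f$, $m=s$ and $Q=Ls$. ∎

### A.4. Sampling Errors

From now on, $m=s+M$, $Q=Lm\ell$, and $\tau$ is the parameter of Algorithm 1. It is small because $M\le Cs\ell$. Let $P_n$ and $\|\cdot\|_n$ denote the empirical mean and norm, and put
$$
\delta_0=k_0/n\le\tau,\qquad\zeta=(\sigma+B)\sqrt{\delta_0}+\|e\|_n/\tau^2 .
$$
Let $\mathcal F$ consist of the following functions:

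- the constant $1$;
- $I_b-I_{b'}$, for arbitrary or null cuts;
- $\phi_b-\phi_{b'}$, for eligible or null cuts;
- differences of two interval indicators in one predictor.

Write $[F]=\|F\|+\sqrt{\delta_0}$.

**Lemma 5.** With probability at least $1-1/(np)$, all $F,F'\in\mathcal F$ satisfy
$$
|(P_n-P)FF'|\preceq\tau^2[F][F'],\qquad|P_n(\varepsilon+e)F|\preceq\tau^2\zeta[F]. \tag{A.6}
$$

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). If a class of sets picks out at most $N$ subsets from any $2n$ points, then with probability at least $1-\alpha$ all its members satisfy
$$
|P_nA-PA|\le C\{\sqrt{xPA}+x\},\qquad x=\log(8N/\alpha)/n .
$$
Each $FF'$ involves at most four predictors and is a polynomial of degree at most two on each of boundedly many axis-parallel pieces. The sets $\{\pm FF'>t\}$ therefore have $N\le(np)^C$, and we may take $x\le C\ell/n\le C\tau^4\delta_0$.

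Integrate the inequality over $0<t<t_*=(CL\ell)^2$, using
$$
\int_0^{t_*}P(|FF'|>t)^{1/2}dt\le(t_*\|F\|\|F'\|)^{1/2}.
$$
By Assumption 2(c), with probability at least $1-1/(3np)$ no observation has $|FF'|>t_*$. The population contribution above $t_*$ is $\preceq1/n$. This proves the first bound, which implies $\|F\|_n\le2[F]$.

Given the predictors, the vector of values of $F$ lies in one of at most $(np)^C$ subspaces of dimension at most two. A sub-Gaussian union bound gives $|P_n\varepsilon F|\le C\sigma\sqrt{\ell/n}\,\|F\|_n$. Finally, $|P_neF|\le\|e\|_n\|F\|_n$. ∎

We work on this event. Taking $F=F'=I_a-I_b$, and then reversing $a$, gives
$$
|\hat d-d|\preceq\tau^2(d+\delta_0),\qquad|\hat\rho-\rho|\preceq\tau^2(\rho+\delta_0). \tag{A.7}
$$
Hence all candidates are eligible. By (3.1), the members of $T\cup\{o\}$ are always at least $\delta_0/(2\tau)$ apart in $\rho$.

**Lemma 6.** At any stage of the algorithm, let $\hat f_T$ be the current fit, $r=f-\hat f_T$ and $E_T=\operatorname{dist}(f,\mathcal V_T)$. Then $\|r\|\le2E_T+\zeta$. For every pair $(a,k)$ allowed in Step 2,
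$$
|\hat D_{a,k}-D_{a,k/n}(r)|\preceq\tau(E_T+\zeta).
$$

*Proof.* Let $v\in\mathcal V_T$. Apply (A.1) at level $g_0$ to write $f-v=\sum_l\theta_lF_l$ with $F_l\in\mathcal F$, including the constant. We claim that
$$
\sum_l|\theta_l|[F_l]\preceq\|f-v\|+B\sqrt{\delta_0}. \tag{A.8}
$$
By Lemma 1 and (A.5), each nonconstant term has norm $\preceq\Lambda\preceq\|f-v\|$. The same then holds for the constant.

By the separation of $T\cup\{o\}$, each member of $T$ lies in a $\delta_0$-cluster with no other member of $T$. Its coefficient in $f-v$ is therefore at most $\Lambda/\sqrt{\delta_0}+sB$ in absolute value. The coefficient of each nonconstant $F_l$ is a signed sum of coefficients of $f-v$, so (A.8) follows. The same argument applies to members of $\mathcal V_T$, with $B=0$.

Let $v^*$ be the population projection of $f$ on $\mathcal V_T$, and put $w=\hat f_T-v^*$. By (A.6) and (A.8), $\|w\|_n^2\ge\|w\|^2/2$. The normal equations give
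$$
\|w\|_n^2=(P_n-P)\{(f-v^*)w\}+P_n(\varepsilon+e)w\preceq\tau^2(E_T+\zeta)\|w\| .
$$
This proves the first assertion.

For the second, put $h=k/n\ge\delta_0$. Then
$$
\hat D_{a,k}=h^{-1/2}P_n\hat\psi(r+e+\varepsilon),
$$
where $\hat\psi$ is the difference of the indicators of the two sample windows. By (A.7), their probabilities differ from $h$ by $\preceq\tau^2h$. Hence $\|\hat\psi-\psi_{a,h}\|\preceq\tau\sqrt h$ and $[\hat\psi]\le3\sqrt h$. Now apply (A.6) and (A.8). ∎

### A.5. Proof of Theorem 2

Consider an iteration with $E_T>\zeta/\tau$. We show that it halves the distance from some true cut to $T\cup\{o\}$. Apply the cluster lemmas to $r=f-\hat f_T$, with $W=S\cup T$. By (A.5) and Lemmas 1 and 6,
$$
\Lambda\preceq E_T\preceq\Lambda_T .
$$

*Some allowed statistic is large.* Let the $g$-cluster $K$ attain $\Lambda_T$. Use Lemma 3 with $\tau/4$ and the grid $\{2^l\delta_0\}$. Together with Lemma 4(b), it gives a cut $a'$ and a width $h\le\tau g/4$ such that
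$$
|D_{a',h}(r_K)|\succeq\sqrt\tau E_T,\qquad|D_{a',h}(r)|\succeq\sqrt\tau E_T .
$$
Since $K\cap T=\emptyset$, we have $|D_{a',h}(r_K)|\le2sB\sqrt h$. Also $\sqrt\tau E_T\ge B\sqrt{\delta_0/\tau}$. Thus $h\succeq\delta_0/\tau$, so $h\ge\delta_0$ and $k=nh$ belongs to the grid of the algorithm.

By (A.7), an interval containing no observation has probability $\preceq\tau^2\delta_0$. We can therefore shift $a'$ to a sample cut $a$ while changing $D_{a',h}(r)$ by $\preceq\tau E_T$. The cut $a$ is within $2h$ of a true cut, so it is a candidate.

Moreover $\rho(a,T\cup\{o\})\ge g/2$, and hence $\hat\rho(a,T\cup\{o\})\ge g/4$. Thus $(a,k)$ satisfies (3.1), and the algorithm does not stop. Applying Lemma 6 twice, the selected pair $(\hat a,\hat k)$ satisfies
$$
|D_{\hat a,\hat k/n}(r)|\succeq\sqrt\tau E_T. \tag{A.9}
$$

*The selected cut is near a true cut.* Put $\rho_*=\rho(\hat a,T\cup\{o\})$. By (3.1) and (A.7), $\delta_0\le\hat k/n\le2\tau\rho_*$.

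If every true cut were at distance at least $\rho_*/3$ from $\hat a$, Lemma 4(a) would give $|D_{\hat a,\hat k/n}(r)|\preceq\tau^{3/4}E_T$. This contradicts (A.9) for small $\tau$. Some $b\in S$ therefore has
$$
\rho(b,\hat a)<\rho_*/3,\qquad\rho(b,T\cup\{o\})>2\rho_*/3>1/n .
$$
Adding $\hat a$ at least halves the distance of $b$ from $T\cup\{o\}$.

*Counting.* That distance starts at no more than $1/2$, so it can be halved from a value above $1/n$ fewer than $\log_2n$ times. Hence fewer than $M$ iterations have $E_T>\zeta/\tau$. Since $E_T$ never increases, $E_{\hat T}\le\zeta/\tau$. Lemma 6 gives
$$
\|\hat f-f\|^2\le9\zeta^2/\tau^2\le R_n . \qquad ∎
$$

### A.6. Proof of Theorem 3

Take $r=f-\hat f$ and $W=S\cup\hat T$. By (A.5), $\Lambda^2\preceq R_n$.

For (a), put $x=\min\{\Delta_a,\rho(a,\hat T)\}$ and suppose $x>0$. The singleton $\{a\}$ is an $x/(2m)$-cluster. Hence $\beta_a^2x\le2m\Lambda^2\preceq R_n$, which is stronger than the assertion.

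For (b), put $g=\Delta/(8M)$. The hypothesis implies $\Delta\ge\delta_0/\tau$. By the bound just proved, each true cut is within $g/8$ of a member of $\hat T$. Attach it to the group of that member.

By (A.7), the enlarged groups have $\rho$-diameter less than $\Delta/2$ and are at least $g/4$ apart. A group containing a true cut therefore contains no other true cut, no cut on another predictor, and not $o$. Also, the empirical and population orientations agree within each group.

Each enlarged group without $o$ is a union of at most $m$ clusters at level $g/4$. Its coefficient sum in $r$ is therefore, in absolute value, at most
$$
2m\Lambda/\sqrt g\preceq\sqrt\tau\,\beta_{\min},
$$
which is less than $\beta_{\min}/2$. The retained groups are exactly those containing a true cut. ∎

## Appendix B: Proof of Proposition 1

Here $c$, $C$ and the constants in $\asymp$ depend only on $\nu$. Let $(X,\tilde X)$ be a $\nu$-convex pair. Reflections preserve this class, so we may write the two cuts as $a=\{X\le0\}$ and $b=\{\tilde X\le0\}$. Put $\pi=\pi_a$.

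### B.1. Local Coordinates

If $q$ is a marginal density with distribution function $F$, then $q^{-1/(\nu+1)}$ is convex (Borell 1975). Bounding this convex function below by a tangent and integrating over the tail gives $|q'|/q^2\le(1+1/\nu)/\{F\wedge(1-F)\}$. Thus
$$
\Big|\frac d{du}\log q\{F^{-1}(u)\}\Big|\le\frac2{u\wedge(1-u)}. \tag{B.1}
$$
Scale $X$ so that its density at zero is $\pi$. By (B.1), that density is $\asymp\pi$ on a strip $|x|\le c_0$.

We claim that there is an affine coordinate $Z$ for which the density $\pi w(x,z)$ of $(X,Z)$ satisfies
$$
w\ge c\ \text{ on }[-c,c]^2,\qquad w\le C(1+|z|)^{-\nu-2}\ \text{ on }\mathcal C=\{|x|\le c(1+|z|)\}, \tag{B.2}
$$
and, for small $|x|$,
$$
\int(1+|z|)\,|w(x,z)-w(0,z)|\,dz\le C|x|. \tag{B.3}
$$

Write $w=\Phi^{-\nu-2}$. Such a density is bounded, by convexity and integrability. Scale the second coordinate so that $\inf\Phi=1$ on the strip.

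Let $A(t)$ be the area of $\{\Phi\le t\}$ in the strip. The strip has bounded $w$-mass, so $A(3)\le C$. Contracting toward a point of the strip where $\Phi\le2$ gives $A(t)\le t^2A(3)$ for $t\ge1$. The $w$-mass of $\{\Phi>t\}$ in the strip is thus at most $Ct^{-\nu}$.

For a large constant $t_0$, the convex set $\{\Phi\le t_0\}$ therefore has area at least $c$ in each of the two outer quarters of the strip. After a shear and a translation in $z$, it contains a square $[-c,c]^2$.

Since $A(2t_0)\le C$, we have $\Phi>2t_0$ in the strip whenever $|z|\ge C$. Convexity along rays from the origin then gives $\Phi\ge c(1+|z|)$ on $\mathcal C$. This proves (B.2).

For (B.3), take convex combinations with the points $(\pm c,0)$ and use $\Phi\ge1$. With $t=|x|/c$, this gives
$$
(1-Ct)\,w\{0,z/(1-t)\}\le w(x,z)\le(1+Ct)\,w\{0,z/(1+t)\}.
$$
The function $w(0,\cdot)$ is unimodal, so (B.2) gives $\int(1+|z|)^2|dw(0,z)|\le C$. These two facts imply (B.3).

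### B.2. Proof of Part (a)

Write $\tilde X=\alpha+\lambda X+\theta Z$ with $\theta>0$, and put $\omega=(|\alpha|+\theta)/|\lambda|\in(0,\infty]$. Call the cuts *close* if $\lambda>0$ and $\omega\le c_1$, for a small constant $c_1$.

For close cuts, the set where they disagree lies in $\{|x|\le\omega(1+|z|)\}\subset\mathcal C$, and (B.2) gives $d\asymp\pi\omega$. Otherwise the square in (B.2) gives $d\ge c\pi$. Applying this also to the reverse of $b$, we find that $\rho>0$ and
$$
(1+1/\omega)/\pi\le C/(\rho\wedge\pi). \tag{B.4}
$$

Move the two thresholds to $x$ and $y$. By (B.3),
$$
\Pi=\Gamma\{(y-\alpha-\lambda x)/\theta\}+O(|x|),\qquad\Gamma(z)=\int_{-\infty}^zw(0,z')\,dz' .
$$
Near $-\alpha/\theta$, the Lipschitz constant of $\Gamma$ is at most $C\theta/(|\alpha|+\theta)$. Let $\tilde q$ be the density of $\tilde X$ at zero. The upper derivatives of $\Pi$ then satisfy
$$
\begin{gathered}
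|\partial_u\Pi|\le\frac{C(1+1/\omega)}\pi,\qquad\partial_v\Pi\le\frac C{(|\alpha|+\theta)\tilde q},\\
|(\partial_u+\partial_v)\Pi|\le\frac C\pi+\frac{C\,|1/\tilde q-\lambda/\pi|}{|\alpha|+\theta}.
\end{gathered}\tag{B.5}
$$

The square gives $P(|\tilde X|\le|\alpha|+|\lambda|+\theta)\ge c\pi$. By (B.1), it follows that $\tilde q(|\alpha|+|\lambda|+\theta)\ge c(\pi\wedge\pi_b)$. With (B.4) and (B.5), this yields
$$
|\partial_u\Pi|\le\frac C{\rho\wedge\pi},\qquad\partial_v\Pi\le\frac{C\max(1,\pi/\pi_b)}{\rho\wedge\pi}. \tag{B.6}
$$
The right sides are locally bounded, so $\Pi$ is locally Lipschitz. Assumption 1(a) follows with $L=C/\pi_0$.

If the cuts are not close, then $d\ge c\pi$. Assumption 1(b) then follows from 1(a), and 1(c) is automatic because $h\le d$ for large $L$.

Suppose now that the cuts are close, and scale $\tilde X$ so that $\lambda=1$. By (B.2),
$$
|P(\tilde X\le y)-P(X\le y)|\le C\pi\omega\qquad(|y|\le c). \tag{B.7}
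$$
Thus $\pi_b\asymp\pi$ and $P(0<\tilde X\le\sqrt\omega)=\pi\sqrt\omega\{1+O(\sqrt\omega)\}$. By (B.1), the density of $\tilde X$ varies on this interval by a factor $1+O(\sqrt\omega)$. Hence $\tilde q=\pi\{1+O(\sqrt\omega)\}$. The last bound in (B.5) becomes
$$
C/(\pi\sqrt\omega)\le C/\sqrt{\pi d},
$$
which proves Assumption 1(b).

For Assumption 1(c), we may suppose $d<h\le\pi/L$. Write $[\xi_a]_h=\chi(X)$ and $[\xi_b]_h=\tilde\chi(\tilde X)$. The function $\chi$ is $C\pi$-Lipschitz. By (B.7), $|\chi-\tilde\chi|\le C\pi\omega$, and both functions equal $\pm h$ for $\pm x\ge Ch/\pi$.

With $t=\pi\omega(1+|Z|)$, it follows that
$$
|\chi(X)-\tilde\chi(\tilde X)|\le C(h\wedge t)\,1\{\pi|X|\le Ch+t\}.
$$
The indicated region lies in $\mathcal C$, and $(h\wedge t)^2(h+t)\le2ht^2$. By (B.2), the second moment is at most
$$
Ch\pi^2\omega^2\int(1+|z|)^{-\nu}dz\le Chd^2,
$$
because $\nu>1$. ∎

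### B.3. Proof of Part (b)

Trimming was used only for the factor $\pi/\pi_b$ in (B.6). It suffices to show that $\partial_v\Pi\le C/\pi$ when $\pi_b\le\pi/2$.

Use standard Gaussian or Student margins with density $q$. Let the thresholds be $x$ and $y$, and reflect one variable if necessary so that the correlation $\eta$ is nonnegative. Put $\varsigma=\pi/q(x)$. By (B.1) and symmetry, $|y|-|x|\ge c\varsigma$.

The copula density is $q(x\mid y)/q(x)$, so we need $q(x\mid y)\le C/\varsigma$. In the Student case,
$$
q(x\mid y)\le\frac C{|x-\eta y|+\sqrt{1-\eta^2}\,|y|}\le\frac C{|y|-|x|}\le\frac C\varsigma .
$$
In the Gaussian case,
$$
q(x\mid y)\le \frac{C}{|x-\eta y|+\sqrt{1-\eta^2}},\qquad \varsigma\le \frac{C}{1+|x|}.
$$
Let $c'$ be a small constant. If $\sqrt{1-\eta^2}\ge c'\varsigma$, we are done. Otherwise
$$
|x-\eta y|\ge\eta(|y|-|x|)-(1-\eta)|x|\ge c\varsigma . \qquad ∎
$$

### B.4. Proof of Part (c)

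Assumption 1 follows from parts (a) and (b) with $\nu=3$. Since $\phi_b$ is scale invariant, we may give each predictor unit variance.

A log-concave variable with mean zero and unit variance has density $q\le1$, mass at least $1/e$ on each side of zero, and uniformly exponential tails (Lovász and Vempala 2007, Section 5). It also satisfies $q\ge c\{F\wedge(1-F)\}$ (Bobkov 1999). Every eligible threshold therefore has $|c_b|\ge1/e-1/3>1/30$. Thus $\kappa_b$ is $30$-Lipschitz in $X_j$ and $|\kappa_b|\le30|X_j|$. This proves Assumption 2(c).

*Assumption 2(b).* Take local coordinates at the conditioning value, and let $\tilde X$ have unit variance. By (B.3), the upper derivative of $E(\kappa_b\mid X=x)$ at zero is at most $C(|\lambda|+\theta)$ in absolute value. The square in (B.2) gives
$$
1=\operatorname{var}(\tilde X)\ge c\pi(\lambda^2+\theta^2).
$$
The derivative in $u$ is therefore at most $C/(\pi\sqrt{\pi_0})$.

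For Gaussian or proportional pairs, the conditional mean is $30$-Lipschitz in the standardized predictor. The bound is then $C/\pi$, without trimming.

*Assumption 2(a).* Take local coordinates at $b=\{X\le0\}$, so that $\pi=u_b$, and put $\mu=EX$. The centered predictor is proportional to $X-\mu$, so $\kappa_b=X^-/\mu$, where $X^-=\max(-X,0)$.

The facts above give $\mu\ge c$ and $E|X|\le C\mu$. Log-concavity gives $P(X\le-t)\le\pi e^{-t}$. Hence $\|\kappa_b\|^2\le Cu_b$. This proves the assertion whenever $d(b,b')\ge c\pi$, including the case $b'=o$.

Otherwise $b'=\{\tilde X\le0\}$ is close to $b$. With $\lambda=1$, we have $\kappa_{b'}=\tilde X^-/E\tilde X$.

Outside $\mathcal C$, we have $1+|Z|\le C|X|$, and $X$ and $\tilde X$ have the same sign. Inside, (B.2) gives $E\{(1+|Z|)^21_{\mathcal C}\}\le C\pi$. It follows that $E|Z|\le C\mu$ and $E\tilde X=\mu\{1+O(\omega)\}$. Therefore
$$
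|\kappa_b-\kappa_{b'}|\le C\omega\{X^-+(1+|Z|)1_{\mathcal C}\},
$$
and so $\|\kappa_b-\kappa_{b'}\|^2\le C\pi\omega^2\le Cd^2/\pi$. For proportional predictors the same calculation applies with $Z=0$ and $\theta=0$. ∎
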